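# Can You Learn to Use Your Machine without Exploring? Verification Bias Makes It Possible.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) combines her judgment with a machine's advice, never acts merely to gain information, and sees an outcome only when she acts. Verification bias, the habit of ignoring the other cases, is known to obstruct learning when she is unsure which of two machines she faces. We show that this conclusion reverses when she is unsure about the whole joint distribution of signals and outcomes, and knows only one signal that warrants action and one that does not. With finitely many signals and a full-support prior, any positive weight on unverified cases yields expected regret at least $T/(\log T)^{O(1)}$ in some environment. With zero weight, explicit priors attain the Lai–Robbins bound in every environment. Within a class of symmetric log-concave priors, the biased DM's average regret vanishes in every environment if and only if misses cost more than false alarms and the prior odds have finite moments of all orders. For continuous signals, one purpose-built prior gives vanishing average regret without any smoothness assumption.

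## 1. Introduction

A physician who orders a biopsy finds out whether the diagnostic software was right. If she orders none, she may never find out, and she will not operate just to test the software. De Véricourt and Gurkan (2023) model this situation. Their DM is *exploration-free*: she does what she currently thinks best for the case at hand. She is also subject to *verification bias*: she updates her belief only after acting. They show that she may hesitate forever about a better machine, or come to trust a worse one. Giving enough weight to the unverified cases restores learning (their Proposition 1 and Theorem 8).

That remedy relies on what their DM already knows. She knows the prevalence and her own accuracy, and she knows that her errors and the machine's are conditionally independent. The rate at which the two disagree therefore reveals the machine's quality. A real supervisor seldom knows these things. Can she still learn when to follow the machine, without exploring?

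We find that she can, and that verification bias is what enables her. Let $\varepsilon\in[0,1]$ be the weight she gives to unverified cases. Our first three results concern finitely many signals.

1. If $\varepsilon>0$, every full-support prior has nearly linear regret in some environment (Theorem 1).
2. If $\varepsilon=0$, explicit full-support priors achieve the optimal logarithmic regret, with the optimal constant, in every environment (Theorem 2).
3. The effect also arises under ordinary priors. We characterize the symmetric log-concave priors that produce it. The logistic-normal prior is one of them when misses cost more than false alarms (Theorem 3).
4. For continuous signals, a single prior makes the biased DM's average regret vanish in every environment. For Lipschitz risks it attains the minimax exponent (Theorem 4).

The mechanism is as follows. When the biased DM stops acting on a signal, that signal disappears from her data, so she believes it to be ever rarer. Her posterior drifts to the boundary of the parameter space. There, the tail of her prior eventually outweighs her few discouraging observations, and she acts again. A DM who gives any weight to unverified cases sees that the signal is still common, and her first impression can last forever.

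### 1.1. Related Literature

Incomplete learning by Bayesian agents goes back to Rothschild (1974). Harrison et al. (2012) and Banihashem et al. (2023) treat myopic agents. Part (i) of Theorem 1 is a short argument in this tradition. Its other parts cover partially biased updating, under which beliefs need not be martingales. Selection neglect and misspecified learning are studied by Esponda (2008) and Esponda et al. (2021), among others.

Positive results for greedy decisions typically rest on structure, such as diverse covariates in a linear model (Bastani et al. 2021) or very many arms (Bayati et al. 2020). For finite reward classes, Slivkins et al. (2025) show that greedy least squares succeeds exactly under a self-identifiability condition, which fails for almost all of their Lipschitz contextual instances. Our environments have no such structure: outcomes after one signal place no restriction on the risk after another.

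Several algorithms induce exploration through an explicit bonus. Kumar and Becker (1982) add a growing bias to the likelihood, Lai (1987) uses confidence bounds, and Bellemare et al. (2016) derive a bonus from a density model of visited states. Our DM uses no bonus or schedule, but her bias has a similar effect. To our knowledge, this role of verification bias is new, as is its disappearance at every $\varepsilon>0$.

Finally, Fudenberg et al. (2017) bound multinomial posterior means for priors that behave like powers at the boundary. They show by example that these bounds can fail for faster decay. Theorem 3 exploits that failure.

## 2. Model Description

In period $t$ a case arrives with a signal $X_t$ and an outcome $\Theta_t\in\{0,1\}$. The pairs $(X_t,\Theta_t)$ are i.i.d. The signal comprises the DM's judgment and the machine's output. Acting pays $\Theta_t-r$ and reveals $\Theta_t$, where $r\in(0,1)$. Declining pays zero and leaves $\Theta_t$ unobserved. A miss thus costs $1-r$ and a false alarm costs $r$.

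**Environments.** Signals lie in $\{\oplus,\ominus\}\cup D$. Signal $\oplus$ is known to warrant action and $\ominus$ is known not to. The signals in $D$ are *contested*. Until Section 6, $D$ is finite with $m\ge1$ elements. An environment is a pair $(\nu,f)$ with

$$\nu_x=\mathbb P(X_t=x)>0,\qquad f_x=\mathbb P(\Theta_t=1\mid X_t=x)\in(0,1),\qquad f_\ominus<r<f_\oplus .$$

We write $\mathcal E$ for the set of all environments.

In the model of de Véricourt and Gurkan, $\oplus$ and $\ominus$ are the two agreements between human and machine, and $D$ consists of the two disagreements. The machine is better if acting is right when only the machine says so, and wrong when only the human does. We allow any dependence between their errors.

**Beliefs and decisions.** The DM has a prior $\Pi$ on $\mathcal E$. After $t$ periods, let $k_x$ and $u_x$ count the verified and unverified cases with signal $x$, and let $s_x$ count the verified ones with outcome 1. Put

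$$n=\sum_xk_x,\qquad W_x=s_x-rk_x .$$

Her belief is

$$b_t(d\nu,df)\ \propto\ \prod_x \nu_x^{\,k_x+\varepsilon u_x}f_x^{\,s_x}(1-f_x)^{k_x-s_x}\ \Pi(d\nu,df). \tag{1}$$

This is the partially biased rule of de Véricourt and Gurkan, applied to a larger set of types. The value $\varepsilon=1$ gives Bayes' rule, and $\varepsilon=0$ gives verification bias. Her forecast is

$$p_t(x)=\frac{\int\nu_xf_x\,db_t}{\int\nu_x\,db_t},$$

and she acts in period $t$ if and only if $p_{t-1}(X_t)\ge r$. In particular, she always acts on $\oplus$ and never on $\ominus$.

**Performance.** The regret $R_T$ is the sum of $|f_{X_t}-r|$ over the periods $t\le T$ in which she acts although $f_{X_t}<r$, or declines although $f_{X_t}>r$. She is *reliable* if $R_T/T\to0$ almost surely in every environment.

We call a prior *regular* if it has a density bounded away from zero on compact subsets of $\mathcal E$, and the marginal density of $(\nu,f_\oplus)$ is locally bounded. Regular priors have full support.

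## 3. Bayesian and Partially Biased Benchmarks

We first observe that reliability requires permanent doubt, however the forecasts are formed.

**Lemma 1.** *Consider any decision rule and any $x\in D$. Suppose that, in some environment, the rule acts on $x$ only finitely often with positive probability. Then the rule is not reliable.*

A reliable exploration-free DM therefore has $p_t(x)\ge r$ infinitely often, even when $f_x<r$. Her forecast for such a signal cannot converge to the truth. Her records do reveal the truth, since $s_x/k_x\to f_x$ for every contested signal.

The next theorem shows that attending to unverified cases removes the doubt she needs.

**Theorem 1.** *Let $D$ be finite.*

*(i) If $\varepsilon=1$, the DM is not reliable, whatever her prior.*

*(ii) If $\varepsilon\in(0,1]$ and the prior has full support, there are an environment and a constant $C$ such that $\mathbb E R_T\ge T/(\log T)^C$ for all large $T$.*

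*(iii) If $\varepsilon\in(0,1]$ and the prior is regular, then $\liminf R_T/T>0$ with positive probability in every environment in which $f_x>r$ for some $x\in D$.*

## 4. Main Set-up

We now take $\varepsilon=0$. Let $\mathrm{kl}(p,q)$ denote the Kullback–Leibler divergence between Bernoulli distributions.

**Theorem 2.** *Let $D$ be finite and $\varepsilon=0$. Suppose that the prior has a density on $\mathcal E$ lying between two positive multiples of*

$$\prod_{x\in D:\ f_x<r}\nu_x. \tag{2}$$

*Then the DM is reliable. In every environment, the expected number of periods in which she declines a signal with $f_x>r$ is finite, and*

$$\mathbb E R_T\le\sum_{x\in D:\ f_x<r}\frac{r-f_x}{\mathrm{kl}(f_x,r)}\,\log T+O(1). \tag{3}$$

*The leading constant cannot be lowered by any policy whose expected regret is $o(T^a)$ for all $a>0$ in every environment.*

Condition (2) says that a signal not worth acting on is unlikely to be extremely rare. It requires no optimism about the machine. Any marginal density for $f$ that is bounded above and away from zero is compatible with it.

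These priors are regular, so Theorems 1 and 2 give a dichotomy.

**Corollary 1.** *Let $D$ be finite. A full-support prior under which every environment has $\mathbb ER_T=O(T^a)$ for some $a<1$ exists if and only if $\varepsilon=0$.*

There is no conflict with the failures found by de Véricourt and Gurkan. Their two types tie $\nu$ to $f$, so a distorted estimate of signal frequencies becomes strong evidence about accuracy. Under (2), the same distortion shifts the log-odds on $\{f_x>r\}$ by only about $\log(n/k_x)$. This is the size of the bonus that an optimal bandit algorithm adds on purpose.

## 5. Symmetric Priors

We next consider priors that make no reference to $r$ and treat the two outcomes of a contested signal alike. Form $J=2m+2$ cells: $\oplus$, $\ominus$, and $(x,y)$ for $x\in D$ and $y\in\{0,1\}$. A *symmetric log-concave prior* gives cell $j$ the probability

$$\pi_j=\frac{e^{z_j}}{\sum_i e^{z_i}},$$

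where the $z_j$ are i.i.d. with density $e^{-U}$, and $U:\mathbb R\to\mathbb R$ is convex and differentiable. The risks $f_\oplus$ and $f_\ominus$ are independently uniform on $(r,1)$ and $(0,r)$.

We say that the prior has *light tails* if $U'(z)\to\pm\infty$ as $z\to\pm\infty$. By convexity, this holds exactly when the odds $\pi_i/\pi_j$ have finite moments of all orders. Symmetric Dirichlet priors belong to the class but do not have light tails. The logistic-normal prior, with Gaussian $z_j$ (Aitchison and Shen 1980), does.

**Theorem 3.** *Let $D$ be finite, $\varepsilon=0$, and the prior be symmetric log-concave. The DM is reliable if and only if $r<1/2$ and the prior has light tails. In that case she almost surely declines signals with $f_x>r$ only finitely often.*

All priors in this class are regular. By Theorem 1(iii), the same DM becomes unreliable once she gives any weight to unverified cases.

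For the logistic-normal prior we obtain the exact pathwise regret.

**Corollary 2.** *Let $\varepsilon=0$, $r<1/2$ and $z_j\sim N(0,\sigma^2)$. Suppose that $q$ contested signals have $f_x<r$ and the other $m-q$ have $f_x>r$. Then, almost surely,*

$$\frac{R_T}{\log T}\to\frac{q(1-2r)(2m+1-2q)}{(2m+2)\sigma^2},$$

*and $p_t(x)\to r$ for each contested signal with $f_x<r$.*

With binary advice and a machine that is strictly better or strictly worse, $m=2$ and $q=1$. The limit is then $(1-2r)/(2\sigma^2)$, whatever the accuracies. The DM ends up indifferent about one kind of disagreement, yet she decides it correctly in all but a vanishing share of cases.

## 6. Continuous Signals

Now let $D=[0,1]^d$, so that a contested signal can include risk scores, the DM's confidence and features of the case. An environment is any distribution $\nu$ with $\nu(\oplus)>0$, together with any measurable risk $f$ with values in $[0,1]$ and $f_\ominus<r<f_\oplus$. The DM's types have densities on $D$, and $\nu_x$ in (1) and in the forecast is read as the density. The true $\nu$ need not have one.

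**Theorem 4.** *Let $\varepsilon=0$. For every $d$ and $r$ there is a prior, a mixture of Dirichlet histograms, such that:*

*(i) the DM is reliable;*

*(ii) in every environment with $f$ Lipschitz on $D$, $\ \mathbb ER_T=O\big(T^{(d+1)/(d+2)}(\log T)^C\big)$, where $C$ depends only on $d$.*

The exponent in (ii) is the minimax exponent for Lipschitz bandits with covariates, where exploration is allowed (see Rigollet and Zeevi 2010).

This prior is purpose-built. Its coarse histograms predict more cases with signal $\ominus$ than its fine ones do. The biased DM never records such a case, so she keeps moving to finer and more hopeful histograms. Her bias thereby carries out a version of the doubling trick from online learning.

## 7. Conclusion

When a DM is unsure about her own accuracy as well as the machine's, removing her verification bias can destroy her ability to learn. Under suitable priors, the bias sustains the doubt that any reliable exploration-free DM must have.

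These results have limits. The positive ones use priors that leave signal frequencies free, so they do not cover a DM who is certain of the prevalence and of her own accuracy. The impossibility results are proved for finitely many signals. For $0<\varepsilon<1$ and irregular full-support priors, Theorem 1 excludes every polynomial rate but leaves open whether extremely slow learning is possible.

## Appendix A: Bayesian and Partially Biased Benchmarks

In Appendices A–C we generate outcomes from *tapes*. Each signal $x$ has an i.i.d. Bernoulli($f_x$) sequence, independent of the signals and of the other tapes. The $k$th verified case with signal $x$ reads the $k$th entry. Constants $c,C>0$ may change from line to line. They may depend on the model, the prior and the environment, but not on time or the sample path.

*Proof of Lemma 1.* Choose $K$ with $\mathbb P(k_x(\infty)\le K)>0$. This event is determined by the signals, the other tapes and the first $K$ entries of tape $x$. It therefore keeps positive probability when $f_x$ is replaced by any value in $(r,1)$. In the new environment, $\liminf R_T/T\ge\nu_x(f_x-r)$ almost surely on this event. Q.E.D.

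*Proof of Theorem 1.* We start with (i). Fix $x\in D$. If $\Pi(f_x<r)=0$, the DM always acts on $x$ and is not reliable.

Otherwise, draw the environment from $\Pi$. Then $b_t$ is the true posterior, so $\int\nu_x(f_x-r)\,db_t$ converges to $\mathbb E[\nu_x(f_x-r)\mid\mathcal F_\infty]$, where $\mathcal F_\infty$ is generated by all observations. On $\{k_x(\infty)=\infty\}$ the observations determine $\nu_x$ and $f_x$, so the limit equals $\nu_x(f_x-r)$. If also $f_x<r$, she eventually stops acting on $x$, which is a contradiction. Hence $k_x(\infty)<\infty$ almost surely on $\{f_x<r\}$. Fubini's theorem and Lemma 1 give (i).

We prove (ii) and (iii) in three steps. We study the *zero run*, in which all contested tapes are replaced by zeros. Let $K_t=\max_{x\in D}k_x(t)$ in this run. If $K_T\le K$ and each real contested tape begins with $K$ zeros, then the real run and the zero run coincide through period $T$. These two conditions are independent.

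**Step 1. A bound on $K_t$.** Put

$$\zeta=\big(\nu_\oplus f_\oplus,\ \nu_\oplus(1-f_\oplus),\ \nu_\ominus,\ (\nu_x)_{x\in D}\big).$$

This vector ranges over an open subset $\mathcal Z$ of a simplex. Choose $\eta\in(0,r/2)$ such that $\gamma=\log[(1-\eta)^m/(1-r)]>0$. Let $\mu$ be the prior law of $\zeta$, and define

$$\mu'(\cdot)=\Pi(\zeta\in\cdot\,,\ f_x<\eta\text{ for all }x\in D).$$

By full support, $\mu'$ charges every nonempty open subset of $\mathcal Z$.

Consider a period $t$ in which $K_t$ increases. The DM acts on some $x$ with $k_x=K_{t-1}=:K$. Let $w$ be the vector $(s_\oplus,\ k_\oplus-s_\oplus,\ \varepsilon u_\ominus,\ (k_{x'}+\varepsilon u_{x'})_{x'\in D})$ before this period, with 1 added to coordinate $x$. Set $\Lambda(\zeta)=\prod_j\zeta_j^{w_j}$. Acting means that

$$\int\Lambda(\zeta)\,(f_x-r)\prod_{x'\in D}(1-f_{x'})^{k_{x'}}\,d\Pi\ge0 .$$

The positive part of the integrand contributes at most $(1-r)^K\int\Lambda\,d\mu$. The negative part contributes at least $(r/2)(1-\eta)^{mK}\int\Lambda\,d\mu'$ in absolute value. Hence

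$$\gamma K\le\log(2/r)+\log\rho_t,\qquad \rho_t=\frac{\int\Lambda\,d\mu}{\int\Lambda\,d\mu'}. \tag{4}$$

Let $S=\sum_jw_j\in[\varepsilon t,t]$ and $\hat w=w/S$. Because $\varepsilon>0$, the strong law places $\hat w$ in a fixed compact set $\mathcal K\subset\mathcal Z$ for all large $t$. We have

$$\frac{\Lambda(\zeta)}{\Lambda(\hat w)}=e^{-S\,\mathrm{KL}(\hat w\|\zeta)},\qquad \tfrac12|\hat w-\zeta|^2\le \mathrm{KL}(\hat w\|\zeta)\le C|\hat w-\zeta|^2. \tag{5}$$

The lower bound is Pinsker's inequality. The upper bound is the chi-square bound, valid for $\zeta$ in any fixed compact subset of $\mathcal Z$.

For each fixed radius, balls centered in $\mathcal K$ have $\mu'$-measure bounded away from zero. Therefore

$$\int\Lambda\,d\mu'\ge e^{-o(t)}\Lambda(\hat w). \tag{6}$$

Since $\Lambda\le\Lambda(\hat w)$, (4) gives $K_t=o(t)$ almost surely.

**Step 2. Regular priors.** Regularity gives $\mu\le C\mu'$ on a compact neighborhood of $\mathcal K$. Outside this neighborhood, $\Lambda\le e^{-ct}\Lambda(\hat w)$ by (5). With (6), this shows that $\rho_t$ is bounded, so $K_\infty<\infty$ almost surely.

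Choose $K$ with $\mathbb P(K_\infty\le K)>0$. With positive probability, the real run then acts on each contested signal at most $K$ times. This proves (iii).

**Step 3. Arbitrary full-support priors.** Let $Q_j(\zeta')$ be the dyadic cube of side $2^{-j}$ containing $\zeta'$. For $\mu'$-almost every $\zeta'$, define

$$H_j(\zeta')=\frac{\int\exp(-4^j|\zeta-\zeta'|^2/4)\,\mu(d\zeta)}{\mu'(Q_j(\zeta'))}.$$

Summing over the dyadic cubes $Q$ of side $2^{-j}$ gives

$$\int H_j\,d\mu'\le\int\sum_Q\sup_{\zeta'\in Q}\exp(-4^j|\zeta-\zeta'|^2/4)\,\mu(d\zeta)\le C,$$

where $C$ is independent of $j$ by scaling. Thus $\sum_jH_j/j^2$ is $\mu'$-integrable. We may fix $\zeta^*\in\mathcal Z$ with $H_j(\zeta^*)\le Cj^2$ for all $j\ge1$.

Choose the true environment so that $(\nu_\oplus f_\oplus,\ \nu_\oplus(1-f_\oplus),\ \varepsilon\nu_\ominus,\ (\varepsilon\nu_x)_{x\in D})$ is proportional to $\zeta^*$, and $f_x>r$ for all $x\in D$. By the law of the iterated logarithm, for large $t$,

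$$S|\hat w-\zeta^*|^2\le C(\log\log t+K^2/t).$$

Take $j$ with $4^j\le S<4^{j+1}$. In the numerator of $\rho_t$, use (5) together with $|\hat w-\zeta|^2\ge\frac12|\zeta-\zeta^*|^2-|\hat w-\zeta^*|^2$. Restrict the denominator to $Q_j(\zeta^*)$ and use (5) again. This yields

$$\log\rho_t\le C+CS|\hat w-\zeta^*|^2+\log H_j(\zeta^*)\le C(\log\log t+K^2/t).$$

Since $K=o(t)$, the last term can be absorbed in the left side of (4). Almost surely, $K_T\le C\log\log T$ for all large $T$.

With probability tending to one, this bound holds and at least $cT$ contested cases arrive by period $T$. Independently, all real contested tapes begin with $\lceil C\log\log T\rceil$ zeros with probability at least $(\log T)^{-C'}$. On the intersection of these events, $R_T\ge c'T$. This proves (ii). Q.E.D.

## Appendix B: Main Set-up

We first describe the decision rule. Fix $x\in D$, write $k=k_x$ and $s=s_x$, and define

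$$\ell(p)=p^s(1-p)^{k-s},\qquad G=\int_r^1(p-r)\ell(p)\,dp,\qquad B=\int_0^r(r-p)\ell(p)\,dp .$$

**Lemma 2.** *Under the assumptions of Theorem 2, there is a constant $C$ such that the DM acts on $x$ if $(n+1)G\ge C(k+1)B$, and declines if $C(n+1)G<(k+1)B$.*

*Proof of Lemma 2.* Let $V^\pm=\int\nu_x(f_x-r)_\pm\,db_t$. She acts if and only if $V^+\ge V^-$. Replacing the prior density by (2) changes $V^+/V^-$ by a bounded factor, so we work with (2).

Split both integrals according to the set $I=\{x'\in D\setminus\{x\}:f_{x'}<r\}$. Integrate out $\nu$ using

$$\int\prod_{x'}\nu_{x'}^{e_{x'}}\,d\nu=\frac{\prod_{x'}e_{x'}!}{(\sum_{x'}e_{x'}+m+1)!}.$$

The exponent of $\nu_x$ is $k+1$ in $V^+$ and $k+2$ in $V^-$. All other exponents agree. The two terms for $I$ therefore have ratio

$$\frac{(n+m+3+|I|)\,G}{(k+2)\,B}.$$

As $0\le|I|<m$, the result follows. Q.E.D.

*Proof of Theorem 2.* Write $f=f_x$. Near any fixed $p\in(0,1)$ we have $|\ell'/\ell|\le Ck$, so $\ell\ge c\,\ell(p)$ within distance $c/(k+1)$ of $p$. It follows that

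$$G\ge\frac{c\,\ell(r)}{(k+1)^2},\qquad G\ge\frac{c\,\ell(f)}{k+1}\ \text{ if }f>r,\qquad B\ge\frac{c\,\ell(f)}{k+1}\ \text{ if }f<r. \tag{7}$$

We regard $s$, $\ell$, $G$ and $B$ as functions of the first $k$ entries of tape $x$.

**Step 1. Signals with $f<r$.** If $s\le rk$, then $\ell$ is nonincreasing on $[r,1]$, so $G\le\ell(r)$. By Lemma 2 and (7), acting at count $k$ by period $T$ requires

$$s>rk\qquad\text{or}\qquad L_k:=\log\frac{\ell(f)}{\ell(r)}\le\log T+C .$$

The probabilities of the first event are summable in $k$.

The process $L_k$ is a random walk with bounded jumps and positive drift $\mathrm{kl}(f,r)$. By Wald's identity, its expected time to exceed $\log T+C$ is $\log T/\mathrm{kl}(f,r)+O(1)$. By Hoeffding's inequality, the expected number of later indices at or below this level is $O(1)$. Hence

$$\mathbb Ek_x(T)\le\frac{\log T}{\mathrm{kl}(f,r)}+O(1).$$

**Step 2. Signals with $f>r$.** We bound expected posterior odds, as in analyses of Thompson sampling (Agrawal and Goyal 2012).

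If $s>rk$, then $B\le\ell(r)$, and (7) gives $B/G\le C(k+1)^2\sqrt{\ell(r)/\ell(f)}$. The square root has expectation $\big(\sqrt{fr}+\sqrt{(1-f)(1-r)}\big)^k$, which decays geometrically.

If $s\le rk$, then $\ell(f)/\ell(r)\le e^{-k\,\mathrm{kl}(r,f)}$. Also $\binom ksB\le\binom ks\int_0^1\ell=1/(k+1)$. Therefore

$$\mathbb E\Big[\frac BG;\ s\le rk\Big]\le C(k+1)^2\sum_{s\le rk}\binom ks B\,\frac{\ell(f)}{\ell(r)}\le C(k+1)^2e^{-k\,\mathrm{kl}(r,f)} .$$

Thus $Y=\sup_k(k+1)B/G$ has finite mean. By Lemma 2, the DM declines $x$ only while $n<CY$. Every arrival of $\oplus$ increases $n$, and these arrivals are independent of $Y$. The expected number of declines is therefore finite.

Together with Step 1, this proves (3). Since $R_T$ is nondecreasing and $\sum_j\mathbb ER_{2^j}/2^j<\infty$, the DM is reliable.

**Step 3. Optimality.** This is the argument of Lai and Robbins (1985). Take a policy as in the statement and $x\in D$ with $f<r$. Let $\mathbb P'$ be the law obtained by replacing $f$ with $f'\in(r,1)$. For any event $E$ observed by period $T$, the data-processing inequality gives (Garivier et al. 2019)

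$$\mathrm{kl}(f,f')\,\mathbb Ek_x(T)\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E)).$$

Take $E=\{k_x(T)\le\nu_xT/2\}$. The regret assumption and Markov's inequality give $\mathbb P(E)\to1$ and $\mathbb P'(E)=o(T^{a-1})$ for every $a>0$. The right side is then at least $(1-a-o(1))\log T$. Let $a\downarrow0$ and $f'\downarrow r$. Q.E.D.

## Appendix C: Symmetric Priors

We first check that these priors are regular. The vector $(z_j-z_\oplus)_{j\ne\oplus}$ has a positive log-concave density, which is therefore continuous and decays exponentially. After a change of variables, $\pi$ has a positive continuous density bounded by $C\prod_j\pi_j^{c-1}$. The density of $\nu$ is then bounded by a multiple of a Dirichlet density.

Let $n_j$ be the verified count of cell $j$, and assume $n\ge1$. Define the *pseudo-count* $a_j$ by

$$n\,\mathbb E_{b_t}[\pi_j]=n_j+a_j .$$

Then $\sum_ja_j=0$, and the DM acts on $x\in D$ if and only if

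$$W_x+(1-r)a_{x,1}-r\,a_{x,0}\ge0. \tag{8}$$

The following lemma holds uniformly over count vectors.

**Lemma 3.** *For a symmetric log-concave prior:*

*(a) If $n_i\le n_j$, then $a_i\ge a_j$ and $n_i+a_i\le n_j+a_j$. The last inequality is strict if $n_i<n_j$.*

*(b) For each $\delta>0$ there is $C_\delta$ with $a_j\ge-\delta n_j-C_\delta$. Consequently $\max_j|a_j|=o(n)$.*

*(c) With light tails, $a_j\to\infty$ when $n\to\infty$ and $n_j$ stays bounded.*

*(d) Without light tails, all pseudo-counts are bounded.*

*Proof of Lemma 3.* We use the gamma latent variable familiar from normalized random measures (James et al. 2009). Given $z$, let $v$ be gamma distributed with shape $n$ and rate $\sum_je^{z_j}$. Under the posterior, the $z_j$ are conditionally independent given $v$, with laws $P_{n_j,v}$, where

$$P_{k,v}(dz)\ \propto\ \exp\big(kz-ve^z-U(z)\big)\,dz .$$

Integration by parts gives

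$$a(k,v):=v\int e^z\,dP_{k,v}-k=-\int U'\,dP_{k,v}. \tag{9}$$

Since $\mathbb E[ve^{z_j}\mid z]=n\pi_j$, we have $a_j=\mathbb E\,a(n_j,v)$. The posterior density $h$ of $\log v$ satisfies

$$\frac{h'}{h}(\log v)=-\sum_ja(n_j,v). \tag{10}$$

In the likelihood-ratio order, $P_{k,v}$ increases with $k$ and decreases with $v$. Hence $a(k,v)$ is nonincreasing in $k$ and nondecreasing in $v$, while $k+a(k,v)$ is positive and strictly increasing in $k$. This proves (a), and shows that $h$ is log-concave.

Without light tails, $U'$ is bounded on one side. By (9), the $a_j$ are then bounded on one side. They sum to zero, which proves (d).

For (b), put $A(v)=a(0,v)>0$. As $v\to\infty$, the mean of $e^z$ under $P_{0,v}$ decreases to zero, so $A(v)=o(v)$. Write $k=n_j$. Because $a_j\ge-k$, it suffices to prove $-a_j\le o(k)$ as $k\to\infty$, uniformly in the other counts.

The law $P_{k,k}$ concentrates at $z=0$, so $\liminf_k\int e^z\,dP_{k,k}\ge1$. On $\{v\ge k\}$ we therefore have

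$$-a(k,v)\le-a(k,k)\le o(k).$$

On $\{v<k\}$, equation (10) gives $-a(k,v)\le h'/h+JA(k)$. Integrating,

$$\mathbb E[-a(k,v);\ v<k]\le h(\log k)+JA(k).$$

On $[\log k,\log k+1]$, equation (10) gives $h'/h\ge-JA(ek)$. Hence

$$1\ge h(\log k)\int_0^1e^{-JA(ek)y}\,dy\ge\frac{h(\log k)}{1+JA(ek)} .$$

So $h(\log k)=o(k)$, which proves the first claim in (b). The second follows from $\sum_ja_j=0$.

For (c), monotone convergence in (9) and light tails give two limits. For fixed $k$, $a(k,v)\to\infty$ as $v\to\infty$. For fixed $v$, $a(k,v)\to-\infty$ as $k\to\infty$.

Some count is at least $n/J$. Thus, for any fixed $y$, equation (10) implies that on $(-\infty,y+1]$,

$$h'/h\ \ge\ -a(n/J,e^{y+1})-JA(e^{y+1})=:\Gamma_n\to\infty .$$

Comparing $h$ with its shift by one gives $\mathbb P(\log v\le y)\le e^{-\Gamma_n}$. So $v\to\infty$ in posterior probability. Since $a(n_j,v)\ge-n_j$, part (c) follows. Q.E.D.

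*Proof of Theorem 3.* Assume $r<1/2$ and light tails, and fix $x\in D$. If $n_{x,1}\ge n_{x,0}$, Lemma 3(a) gives $p_t(x)\ge1/2$, so the DM acts. Otherwise $a_{x,1}\ge a_{x,0}$. In both cases, (8) shows that she acts whenever

$$W_x+(1-2r)a_{x,1}\ge0. \tag{11}$$

Arrivals of $\oplus$ ensure that $n\to\infty$. If $k_x$ stayed bounded, Lemma 3(c) would make (11) hold from some period on, which is a contradiction. So $k_x\to\infty$ and $W_x/k_x\to f_x-r$ almost surely.

If $f_x>r$, Lemma 3(b) shows that (11) holds from some period on. If $f_x<r$, acting requires $-W_x\le\max_j|a_j|=o(n)$, so $k_x(T)=o(T)$. The DM is therefore reliable.

Conversely, suppose $r\ge1/2$. If the first entry of tape $x$ is zero, then once it is read Lemma 3(a) gives $p_t(x)<1/2$ forever. Suppose instead that the tails are not light. By Lemma 3(d), a sufficiently long initial run of zeros makes (8) fail forever. In either case Lemma 1 applies. Q.E.D.

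*Proof of Corollary 2.* Here $a_j=-\mathbb E_{b_t}[z_j]/\sigma^2$ by (9), and the $a_j$ sum to zero. Thus

$$\sigma^2a_j=\frac1J\sum_i\mathbb E_{b_t}\log\pi_i-\mathbb E_{b_t}\log\pi_j .$$

We use the following concentration inequality (Ledoux 2001, Chapter 5). Under a density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$, every $L$-Lipschitz function $F$ satisfies $\log\mathbb Ee^F\le\mathbb EF+\sigma^2L^2/2$.

The posterior of $z$ has this form, and $\log\pi_j$ is $\sqrt2$-Lipschitz. Combining the inequality with Jensen's gives

$$\Big|\sigma^2a_j-\frac1J\sum_i\log(n_i+a_i)+\log(n_j+a_j)\Big|\le\sigma^2. \tag{12}$$

If $a_j\ge1$, then (12) yields $\sigma^2a_j\le\log n+\sigma^2$. Hence $\max_j|a_j|=O(\log n)$. By (8), $k_x=O(\log n)$ whenever $f_x<r$.

Call a cell *rare* if it is $\ominus$ or belongs to a contested signal with $f_x<r$. For the $2q+1$ rare cells, Lemma 3(b)–(c) gives $1\le n_j+a_j=O(\log n)$ eventually. For the other cells, $n_j+a_j$ is of order $n$. By (12), every rare cell has

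$$a_j\sim\frac{2m+1-2q}{J\sigma^2}\log n .$$

Put $\lambda=(1-2r)(2m+1-2q)/(J\sigma^2)$. For $f_x<r$, the rule (8) becomes: act if and only if

$$(1+o(1))(r-f_x)k_x\le(\lambda+o(1))\log t .$$

Apply this at the last action on $x$ before $T$. Apply it also at a period in $(T/2,T]$ in which $x$ is declined, which exists because $k_x=O(\log T)$. We obtain $(r-f_x)k_x(T)\sim\lambda\log T$, which gives the regret limit.

Finally, $p_t(x)-r$ equals the left side of (8), which is $o(\log t)$, divided by $k_x+a_{x,1}+a_{x,0}\ge c\log t$. Q.E.D.

## Appendix D: Continuous Signals

We construct the prior, describe the resulting decisions in a lemma, and then prove Theorem 4.

Levels are indexed by $l\ge l_0$, where $l_0$ depends only on $d$ and $r$ and is large enough for the estimates below. Set

$$M_l=(l!)^2,\qquad m_l=M_l^d,\qquad \kappa_l=M_l^{d+2},\qquad N_l=l^3\kappa_l .$$

Note that $N_{l-1}\le\kappa_l/l^3$. Partition $D$ into $m_l$ cubes of side $1/M_l$, called *$l$-cubes*, so that the partitions are nested.

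Level $l$ has prior probability proportional to $\xi_le^{-\kappa_l}$. Given the level, draw the following independently:

- $\theta$, uniform on $(0,e^{-1/l})$;
- a Dirichlet vector $\pi$, with parameter 1 on $\oplus$ and, for each $l$-cube $Q$, parameter 1 on $(Q,0)$ and $\alpha_l$ on $(Q,1)$;
- $f_\oplus$ and $f_\ominus$, uniform on $(r,1)$ and $(0,r)$.

The resulting type gives probability $1-\theta$ to $\ominus$ and $\theta\pi_\oplus$ to $\oplus$. It spreads $\theta\pi_{Q,y}$ uniformly over $Q\times\{y\}$. The numbers $\alpha_l\in[M_l,M_l+1]$ and $\xi_l\in[1,2]$ are chosen below. The Dirichlet parameters sum to some $A_l\le2M_l^{d+1}$.

After $n$ verified cases, the posterior weight of level $l$ is proportional to

$$\omega_l=\xi_l\,e^{-\kappa_l-n/l}Z_l,\qquad Z_l=\mathbb E\Big[\pi_\oplus^{k_\oplus}\prod_{Q,y}(m_l\pi_{Q,y})^{n_{Q,y}}\Big].$$

Let $\hat Z_l$ be the maximum over $\pi$ of the product in brackets. It is nondecreasing in $l$, and

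$$4^{-n}\le\hat Z_l\le m_l^{\,n},\qquad (n+1)^{-A_l}\hat Z_l\le Z_l\le\hat Z_l. \tag{13}$$

For the lower bound on $Z_l$, the Dirichlet moment is at least $\prod_jn_j!\big/\big(A_l(A_l+1)\cdots(A_l+n-1)\big)$. This denominator is at most $n!\,(n+1)^{A_l}$, and $\prod_jn_j!/n!\ge\prod_j(n_j/n)^{n_j}$.

Let $W_Q$ be the sum of $\Theta_t-r$ over the verified cases in $Q$. The DM acts on $x\in D$ if and only if $\sum_l\omega_lV_l(x)\ge0$. Here, for the $l$-cube $Q$ containing $x$,

$$V_l(x)=e^{-1/l}\,\frac{n+1}{n+2}\,\frac{m_l\,\beta_Q}{n+A_l},\qquad\beta_Q=W_Q+(1-r)\alpha_l-r .$$

In particular,

$$\frac{|\beta_Q|}{4(n+A_l)}\le|V_l(x)|\le m_l. \tag{14}$$

We call the periods that begin with $N_i\le n<N_{i+1}$ *stage $i$*.

**Lemma 4.** *The numbers $\alpha_l$ and $\xi_l$ can be chosen so that:*

*(a) While $n<N_l$, the decision is constant on each $l$-cube.*

*(b) If the DM acts on $x\in D$ in stage $i$, then for some $l\in\{i,i+1\}$ the $l$-cube $Q\ni x$ has $W_Q\ge-M_l$. If she declines, one of these two cubes has $W_Q\le-(1-r)M_i/2$.*

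*Proof of Lemma 4.* Choose $\alpha_l$ so that $|s-rk+(1-r)\alpha_l-r|\ge e^{-N_l}$ for all integers $0\le s\le k\le N_l$. This excludes a set of length less than one.

Next choose the $\xi_l$ inductively. For $n<N_l$, the partial sum $\sum_{j\le l}\omega_jV_j(x)$ depends only on the level-$l$ counts and the $l$-cube of $x$. There are at most $m_l(N_l+1)^{2m_l+1}\le e^{N_l}$ possibilities. For each of them the sum is affine in $\xi_l$, with slope at least $e^{-3N_l}$ in absolute value by (13) and (14).

Excluding a set of length at most $2e^{-N_l}$, we can make all these partial sums exceed $e^{-5N_l}$ in absolute value. For $j>l$ we have $n<N_l\le\kappa_j/j^3$, so

$$\sum_{j>l}\omega_j|V_j(x)|\le\sum_{j>l}2e^{-\kappa_j}m_j^{\,n+1}\le\sum_{j>l}e^{-\kappa_j/2}<e^{-5N_l}.$$

The sign of the partial sum therefore determines the decision, which proves (a).

In stage $i$, it follows that only the levels up to $i+1$ matter. In this stage $i\le\log n$, $\kappa_i\le n/i^3$ and $A_i\le2n^{(d+1)/(d+2)}$. For $j<i$, (13) gives

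$$\omega_j/\omega_i\le2\exp\big(\kappa_i-n/i^2+A_i\log(n+1)\big)\le e^{-n/(2i^2)} .$$

Hence $\sum_{j<i}\omega_j|V_j(x)|<\omega_i/(4(n+A_i))$. By (14), the DM acts if both cubes have $\beta_Q\ge1$, and declines if both have $\beta_Q\le-1$. This implies (b). Q.E.D.

*Proof of Theorem 4.* Let $g=f-r$ on $D$, and let $g_l$ be its $\nu$-average on $l$-cubes. Set both to zero outside $D$. By martingale convergence, $\|g-g_l\|\to0$, where $\|\cdot\|$ is the $L^1(\nu)$ norm.

We write $\tilde O$ for bounds up to a power of $\log T$ depending only on $d$. By period $T$, only stages with $N_i\le T$ can have begun. They involve $O(\log T)$ levels, each with $M_l=\tilde O(T^{1/(d+2)})$. For these levels,

$$m_lM_l+\sqrt{m_lT}+N_{l+1}/M_l=\tilde O\big(T^{(d+1)/(d+2)}\big). \tag{15}$$

The last period of stage $l$ has expectation at most $N_{l+1}/\nu(\oplus)$. The periods before stage $l_0$ contribute finite expected regret.

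**Step 1. Unnecessary actions.** By Lemma 4(b), we can charge each action on a contested signal in stage $i$ to a cube $Q\ni X_t$ of level $l\in\{i,i+1\}$ with $W_Q\ge-M_l$. Let $\tau_l$ be the smaller of $T$ and the last period of stage $l$. Let $E_Q$ be the largest absolute partial sum, up to period $T$, of $\Theta_t-f_{X_t}$ over the verified cases in $Q$.

Just after the last action charged to $Q$ by period $T$, the sum of $g(X_t)$ over the verified cases in $Q$ is at least $-M_l-1-E_Q$. The regret charged to $Q$ is therefore at most

$$\sum_{t\le\tau_l,\ X_t\in Q}g_+(X_t)+M_l+1+E_Q .$$

It is also at most $\sum_{t\le\tau_l,\,X_t\in Q}g_-(X_t)$.

Let $\varphi$ be constant on $l$-cubes and zero outside $D$. On each cube, one of $g_+$ and $g_-$ is bounded by $|g-\varphi|$ throughout. The regret charged to level $l$ is thus at most

$$\sum_{t\le\tau_l}|g-\varphi|(X_t)+m_l(M_l+1)+\sum_QE_Q. \tag{16}$$

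For large $T$, the relevant levels have at most $T$ cubes in total. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-2T^{-3}$ every partial sum with $k$ terms is at most $\sqrt{10k\log T}$ in absolute value. On this event, Cauchy–Schwarz gives $\sum_QE_Q\le\sqrt{10m_lT\log T}$. By (15), the last two terms of (16) are then $\tilde O(T^{(d+1)/(d+2)})$. By Borel–Cantelli, this holds almost surely for all large $T$.

Fix $\delta\in(0,1)$. Since $N_{i+1}/N_i\to\infty$ and $n$ grows linearly, the periods in $(\delta T,T]$ eventually meet at most two stages, and hence three levels. Take $\varphi=g_j$ for a fixed $j$. By the strong law, the average regret from unnecessary actions has limit superior at most $\delta+3\|g-g_j\|$. Letting $\delta\downarrow0$ and $j\to\infty$ shows that it vanishes.

If $f$ is Lipschitz, choose $\varphi$ with $|g-\varphi|\le C/M_l$. The first term of (16) then has expectation at most $CN_{l+1}/M_l$. By (15), unnecessary actions satisfy the bound in (ii).

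**Step 2. Missed actions.** Fix a stage $i$ and $\delta\in(0,1]$. Call an $(i+1)$-cube $Q$ *good* if $\int_Qg\,d\nu\ge\delta\nu(Q)$. Call an $i$-cube *solid* if its good subcubes carry at least a share $1-\delta/4$ of its mass. Let $F_i$ be the union of the good subcubes of solid cubes.

Start from period 1. Stop at the end of stage $i$, or earlier if some good or solid cube reaches $W_Q\le-(1-r)M_i/2$. Call the latter event a *failure*. By Lemma 4(b), the DM acts on all of $F_i$ during stage $i$ until a failure occurs.

Let $Q$ be good or solid. Before stopping, the increment $\Delta$ of $W_Q$ is either conditionally zero or has conditional mean at least $\delta\nu(Q)/2$. To see this, consider the two kinds of cube.

- On a good cube the decision is constant, by Lemma 4(a).
- On a solid cube the decision is constant before stage $i$, and all good subcubes are acted on during stage $i$. Whenever all good subcubes are acted on, the mean is at least $[\delta(1-\delta/4)-\delta/4]\,\nu(Q)\ge\delta\nu(Q)/2$.

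Also $|\Delta|\le1$, and its conditional second moment is at most $\nu(Q)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the stopped process $\exp(-\delta W_Q/2)$ is a supermartingale. The maximal inequality gives

$$\mathbb P(\text{failure})\le2m_{i+1}\exp\big(-\delta(1-r)M_i/4\big). \tag{17}$$

For fixed $\delta$, this is summable in $i$. Almost surely, for all large $i$, the DM acts on all of $F_i$ throughout stage $i$.

An $i$-cube with $g_i\ge2\delta$ that is not solid satisfies $\int_Q|g_{i+1}-g_i|\,d\nu\ge\delta^2\nu(Q)/4$. Almost every other point of $D\setminus F_i$ has $g_i<2\delta$ or $g_{i+1}<\delta$. Therefore

$$\int_{D\setminus F_i}g_+\,d\nu\le2\delta+\|g-g_i\|+\|g-g_{i+1}\|+4\delta^{-2}\|g_{i+1}-g_i\|=2\delta+o(1).$$

By the strong law for bounded martingale differences, the average regret from missed actions has limit superior at most $2\delta$. As $\delta$ is arbitrary, this completes the proof of (i).

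If $f$ is Lipschitz, take $\delta=C\log T/M_i$, with $C$ large enough that (17) is at most $T^{-2}$. Every $i$-cube on which $g\ge\delta$ lies in $F_i$. Unless a failure occurs, a missed action in stage $i$ thus costs at most $\delta+C/M_i$. If $\delta>1$, this bound holds trivially.

The expected regret from missed actions in stage $i$ is therefore $O\big((\log T)N_{i+1}/M_i\big)$. Summing over stages and using (15) proves (ii). Q.E.D.
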